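# Pointwise Convergence Rates of Greedy Regression with Integer-Order Sobolev Kernels

Claude

*Autonomous unpublished manuscript*

Pointwise error bounds are established for greedy and $\ell^1$-regularized regression with kernel centres taken from the sample. The kernel is that of a Sobolev space of integer order $m>d/2$, the outputs are bounded, and the input density is bounded above and below near the point considered. The error at a point is controlled by the regression function on a small ball around it, whatever the data elsewhere. With suitably chosen parameters, sequential greedy regression and the kernel lasso therefore attain the minimax uniform rate on interior regions for every Hölder exponent up to $2m$. An orthogonal greedy algorithm that skips nearly coincident centres attains the same interior rate, and the number of centres it uses there is of optimal order.

## 1. Introduction

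Sparse kernel methods predict with an expansion $\sum_j\alpha_jK(x_j,\cdot)$ whose coefficients come from greedy selection or an $\ell^1$ penalty. Wang, Wei, and Pan [1] proposed computing it by Zhang's sequential greedy approximation [2] and studied its mean square error. The analyses of related algorithms in [3–7] also concern mean square error under global assumptions. Such bounds do not say how accurate a given prediction is, or whether the centres go where they are needed.

This paper answers these questions for integer-order Sobolev kernels in every dimension. The difficulty is that the estimators are nonlinear, neighbouring basis functions are nearly collinear, and each step changes the estimator everywhere. We show that the error nevertheless obeys a local bound.

The spatial adaptivity of $\ell^1$-penalized splines in mean square goes back to Mammen and van de Geer [8]. Our bound balances local bias, noise, and a penalty term. A bound of this form was proved by Chatterjee [9] for univariate total variation denoising and for a different family of higher-order estimators, defined by min-max formulas. Uniform bounds are also known for ridge and sieve least squares estimators [10, 11] and for noise-free greedy interpolation [12]. We know of no earlier optimal pointwise or uniform rate for the algorithms considered here. Our proofs borrow the cutoff and iteration method of elliptic regularity [13], in the spirit of the interior estimates of Nitsche and Schatz [14].

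We first fix the setting. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from a distribution $\rho$ on $\mathcal X\times[-M,M]$, with $\mathcal X\subset\mathbb R^d$ compact. Write $\rho_{\mathcal X}$ for the marginal, $f_\rho(x)=\mathbb E(y\mid x)$, and $\mathcal E_{\mathbf z}(f)=\frac1n\sum_i(f(x_i)-y_i)^2$.

Let $D$ be $\mathbb R^d$ or a bounded open convex set, with $\mathcal X\subset\overline D$. Let $m>d/2$ be an integer and put $s=2m$. Throughout, $K$ is the reproducing kernel of $H^m(D)$ with the inner product
$$\langle f,g\rangle_K=\sum_{k=0}^m\binom mk\int_D\nabla^kf\cdot\nabla^kg.\tag{1.1}$$
For $D=\mathbb R^d$ this is the Matérn kernel of smoothness $m-d/2$. Write $K_x=K(x,\cdot)$ and $\kappa^2=\sup_xK(x,x)$. For an expansion $f=\sum_{j=1}^n\alpha_jK_{x_j}$, define
$$u_f=\frac1n\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)K_{x_i},\qquad\lambda_f=\max_j|u_f(x_j)|.\tag{1.2}$$
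Thus $u_f(x_j)$ is the empirical correlation of the residual with $K_{x_j}$. Both algorithms below are governed by a threshold $\lambda>0$ on these correlations.

The *sequential greedy algorithm* of [1] with radius $\beta$ starts from $f^0=0$. The next iterate $f^{t+1}$ minimizes $\mathcal E_{\mathbf z}$ among the functions
$$(1-a)f^t+a\beta'K_{x_j},\qquad0\le a\le1,\quad|\beta'|\le\beta,\quad1\le j\le n.\tag{1.3}$$
We leave this iteration unchanged and select its parameters through the duality gap $\Gamma_\beta(f)=\beta\lambda_f-\sum_j\alpha_ju_f(x_j)$; see [15]. Put $\varepsilon_0=\min\{1/n,\lambda^2/(64\kappa^4)\}$. For $k=0,1,\dots$, run (1.3) with radius $\beta_k=k\varepsilon_0/(\kappa^2M)$ until the gap is at most $\varepsilon_0$. Return the first result with $\lambda_f\le\lambda$.

*Definition 1.1.* An expansion $f$ is **$\lambda$-balanced** if
$$\lambda_f\le\lambda,\qquad\sum_{j=1}^n\Bigl(\frac\lambda2|\alpha_j|-\alpha_ju_f(x_j)\Bigr)_+\le\frac1n.\tag{1.4}$$

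The sequential greedy output is $\lambda$-balanced by Proposition 3.7. So is the kernel lasso, which minimizes $\mathcal E_{\mathbf z}(f)+2\lambda\sum_j|\alpha_j|$, by its optimality conditions.

The *orthogonal greedy algorithm* [3, 16] refits the coefficients at each step. We add a rule that skips nearly coincident centres. Put $q_n=n^{-1/d}\log^3n$ and $S_0=\emptyset$. Given $S_t$, let $f_t$ minimize $\mathcal E_{\mathbf z}$ over $\operatorname{span}\{K_z:z\in S_t\}$, and set
$$\lambda_t=\max\{|u_{f_t}(x_j)|:\operatorname{dist}(x_j,S_t)\ge q_n\},\tag{1.5}$$
with $\max\emptyset=0$. If $\lambda_t\le\lambda$, return $f_t$. Otherwise add a maximizer to $S_t$ to obtain $S_{t+1}$.

## 2. Main Result

Balls are taken relative to $\overline D$, so $B(x,h)=\{z\in\overline D:|z-x|<h\}$ for $x\in\overline D$. A ball is *interior* if the corresponding Euclidean ball lies in $D$.

*Assumption 2.1.* There is a set $\Omega\subset\mathcal X$, relatively open in $\overline D$, on which $\rho_{\mathcal X}$ has a density between two positive constants $p_-$ and $p_+$.

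Nothing is assumed about $\rho_{\mathcal X}$ outside $\Omega$.

Call $g\in H^m(B)$ *$K$-harmonic* on a ball $B$ if $\langle g,\phi\rangle_K=0$ for every $\phi\in H^m(D)$ with compact support in $B$. Every kernel expansion with no centre in $B$ has this property. The local approximation error and the local noise level are
$$b(x,h)=\inf_{g\ K\text{-harmonic on }B(x,h)}\ \sup_{B(x,h)}|f_\rho-g|,\qquad\sigma_n(h)=\sqrt{\frac{\log n}{nh^d}}.\tag{2.1}$$

*Definition 2.2.* Fix $\theta\in(0,1)$. A ball $B(x,h)\subset\Omega$ is **$\lambda$-admissible** if $h\le1$, $nh^d\ge n^\theta$, and
$$\max\{b(x,h),\sigma_n(h)\}\le\lambda h^{-s}.\tag{2.2}$$

**Theorem 2.3.** *Let $K$ be the kernel of (1.1) and let Assumption 2.1 hold. There are positive constants $C,c,n_0$, depending only on $d,m,D,M,p_\pm,\theta$, such that for $n\ge n_0$ the following holds with confidence $1-1/n$, simultaneously for all $\lambda>0$ and all $\lambda$-admissible balls $B(x,h)$.*

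*(i) Every $\lambda$-balanced expansion $f$, in particular the sequential greedy output and the kernel lasso, satisfies*
$$\sup_{B(x,h/4)}|f-f_\rho|\le C\lambda h^{-s}.\tag{2.3}$$

*(ii) If the ball is interior, the output of (1.5) also satisfies (2.3), and its centres in $B(x,h/4)$ are at mutual distance at least $ch$. In particular, their number is bounded by a constant.*

The algorithms do not know $h$, so each point benefits from its own largest admissible radius. The proof uses the outputs outside $B(x,h)$ only through $|y_i|\le M$. The conclusions for that ball therefore survive if an adversary replaces all those outputs by other values in $[-M,M]$.

To obtain explicit rates, let $0<\gamma\le s$. Call a measurable $Q:\Omega\to[1,\infty]$ a *local Hölder bound of order $\gamma$* if, whenever $Q(x)<\infty$, there is a polynomial $P_x$ of degree less than $\gamma$ whose value and derivatives at $x$ are bounded by $Q(x)$ and which satisfies
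$$|f_\rho(z)-P_x(z)|\le Q(x)|z-x|^\gamma,\qquad z\in\Omega.\tag{2.4}$$

**Corollary 2.4.** *In the setting of Theorem 2.3, let $Q$ be a local Hölder bound of order $\gamma\le s$, and let $U\subset\Omega\cap D$ be compact. Choose $h_n=(\log n/n)^{1/(2\gamma+d)}$ and $\lambda=h_n^{s+\gamma}$. For large $n$, with confidence $1-1/n$, all the estimators of Theorem 2.3 satisfy*
$$|f(x)-f_\rho(x)|\le C\,Q(x)^{s/(s+\gamma)}\Bigl(\frac{\log n}n\Bigr)^{\gamma/(2\gamma+d)},\qquad x\in U,\tag{2.5}$$
*and the number of centres that (1.5) places in $U$ is at most*
$$C\Bigl(\frac n{\log n}\Bigr)^{d/(2\gamma+d)}\int_\Omega Q(x)^{d/(s+\gamma)}\,dx.\tag{2.6}$$
*If $\Omega=\mathcal X=\overline D$ and $\gamma\le m$, then (2.5) holds on all of $\mathcal X$ for $\lambda$-balanced expansions. Here $C$ may also depend on $\gamma$, but not on $Q$ or $n$.*

For bounded $Q$, (2.5) is Stone's minimax uniform rate [17], including the logarithm.

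The order of (2.6) is then optimal as well, even among expansions with arbitrary centres. To see this, let $U$ be a cube and $f_\rho(z)=r^\gamma\cos(z_1/r)$ with $r$ small. There are at least $cr^{-d}$ disjoint balls of radius $r$ in $U$ centred at maxima of $f_\rho$. Suppose an expansion $f$ has no centre in one of them. For a nonnegative smooth bump $\phi$ of height one, scaled to that ball,
$$\int(f_\rho-f)(I-\Delta)^m\phi=(1+r^{-2})^m\int f_\rho\phi\ge cr^{\gamma+d-s}.$$
Since $\|(I-\Delta)^m\phi\|_{L^1}\le Cr^{d-s}$, the uniform error is at least $cr^\gamma$. Taking $r$ to be a large multiple of $h_n$ shows that the accuracy (2.5) requires $ch_n^{-d}$ centres in $U$.

The exponent of $Q$ in (2.5) is less than one, which expresses spatial adaptivity. Suppose $f_\rho$ extends to a function in $W^k_p(\mathbb R^d)$, where $k\le s$ is a positive integer and $p>\max\{1,d/k\}$. Maximal function estimates [18] give $Q\in L^p(\Omega)$ for $\gamma=k$. Hence the rate $(\log n/n)^{k/(2k+d)}$ holds in $L^{p(1+k/s)}(U)$. For $k>d/2$ this includes the $L^2$ error for some $p<2$, a regime in which linear estimators are known to lose a power of $n$ [19].

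Our results do not cover fractional orders $m$ or the orthogonal algorithm at the boundary. We make no sparsity claim for (1.3).

## 3. Proof of Theorem 2.3

The error and the correlation function (1.2) solve a coupled pair of elliptic equations. We test each equation with a cutoff of the other unknown, so that the terms of highest order cancel.

Throughout, $n$ is large and $C,c$ may change from line to line. For $B=B(z,\ell)$, write $rB=B(z,r\ell)$ and
$$N_B(\phi)^2=\sum_{k=0}^m\ell^{2k-d}\int_B|\nabla^k\phi|^2.$$
A ball of radius $\ell\le1$ is convex and contains a Euclidean ball of radius $c\ell$. After dilation, the embedding $H^m\subset C^{1/2}$ and the Sobolev interpolation inequalities therefore hold on it with uniform constants. In particular, $\sup_B|\phi|\le CN_B(\phi)$.

**Lemma 3.1.** *Let $\delta_n=n^{-1/d}\log^2n$ and $\xi_i=y_i-f_\rho(x_i)$. With confidence $1-1/n$, every ball $B\subset\Omega$ of radius $\ell\in[\delta_n,1]$ and every $\phi\in H^m(D)$ vanishing outside $B$ satisfy*
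$$cn\ell^d\le\#\{i:x_i\in B\}\le Cn\ell^d,\qquad\Bigl|\sum_i\xi_i\phi(x_i)\Bigr|\le C\sqrt{n\ell^d\log n}\,N_B(\phi).\tag{3.1}$$

*Proof.* By the relative Vapnik–Chervonenkis inequality, with confidence $1-1/(2n)$ the empirical mass of every ball differs from $\rho_{\mathcal X}(B)$ by at most $\frac12\rho_{\mathcal X}(B)+C\log n/n$. This gives the first claim.

Now condition on the inputs. Balls cut out at most $(n+1)^{d+1}$ index sets $I$. Fix one, fix a dyadic $\ell$, and give $H^m(D)$ the squared norm $\sum_k\ell^{2k-d}\int_D|\nabla^k\phi|^2$. Point evaluations have norm at most $C$. So the norm of the functional $\phi\mapsto\sum_{i\in I}\xi_i\phi(x_i)$ has mean at most $C|I|^{1/2}$ and has bounded differences. McDiarmid's inequality and a union bound over $I$ and the $O(\log n)$ dyadic radii bound all these norms by $C(|I|\log n)^{1/2}$, with confidence $1-1/(2n)$. □

The rest of the argument is deterministic and takes place on this event.

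Fix a $\lambda$-admissible ball $B(x,h)$ and put $A=\lambda h^{-s}$. Choose a $K$-harmonic $g$ with $|f_\rho-g|\le2A$ on the ball. Translate and dilate so that $B(x,rh)$ becomes $B_r=B(0,r)$, keeping the names of functions and sample points. For an expansion $f$, define on $B_1$
$$e=\frac{f-g}A,\quad u=\frac{u_f}\lambda,\quad\zeta(x_i)=\frac{y_i-g(x_i)}A,\quad\nu=\frac1{nh^d}\sum_i\delta_{x_i},\quad\mu=\frac{h^{s-d}}A\sum_j\alpha_j\delta_{x_j}.$$
In the new variables, $h^{s-d}\langle\cdot,\cdot\rangle_K$ becomes
$$\mathcal A(\phi,\phi')=\sum_{k=0}^m\binom mkh^{s-2k}\int\nabla^k\phi\cdot\nabla^k\phi'.$$
For $\phi\in H^m$ with compact support in $B_1$, the reproducing property gives
$$\mathcal A(e,\phi)=\int\phi\,d\mu,\qquad\mathcal A(u,\phi)=\int(\zeta-e)\phi\,d\nu.\tag{3.2}$$
Put $\delta=\delta_n/h\le n^{-\theta/d}\log^2n$. By (2.2) and (3.1), each ball $B\subset B_1$ of radius $\ell\in[\delta,1]$ and each $\phi$ vanishing outside $B$ satisfy
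$$c\ell^d\le\nu(B)\le C\ell^d,\qquad\Bigl|\int\zeta\phi\,d\nu\Bigr|\le C\ell^{d/2}N_B(\phi).\tag{3.3}$$

We also need crude bounds. Admissibility gives $h,\lambda,A\ge n^{-C}$. For every expansion,
$$\sum_j\alpha_ju_f(x_j)=\frac1n\sum_i\bigl(y_i-f(x_i)\bigr)f(x_i)\le\frac{M^2}4.\tag{3.4}$$
Hence a balanced expansion has $\sum_j|\alpha_j|\le C/\lambda\le n^C$.

An orthogonal iterate $f_t$ is the minimum norm interpolant of its own values on the $q_n$-separated set $S_t$, and the squares of these values sum to at most $nM^2$. Comparison with a sum of disjoint bumps gives $\|f_t\|_K\le n^C$.

Finally, the classical Caccioppoli inequality gives $\|g\|_{H^m(B_{3/4})}\le C\sup_{B_1}|g|$. It follows by testing with a cutoff of $g$, as in (3.8) below, and iterating. Thus, for both kinds of expansion,
$$\sup_{B_1}(|e|+|u|)+\|e\|_{H^m(B_{3/4})}+\|u\|_{H^m(B_{3/4})}\le n^C.\tag{3.5}$$

The following finite version of the standard iteration lemma [13] removes such polynomial factors.

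**Lemma 3.2.** *Let $1/4\le r''-r'\le1$ and $\Phi:[r',r'']\to[0,n^{C}]$. Suppose that, for a fixed $p>0$,*
$$\Phi(r)\le\tfrac12\Phi(r+\omega)+Y\omega^{-p}$$
*whenever $r'\le r<r+\omega\le r''$ and $\omega\ge\log^{-5}n$. Then $\Phi(r')\le C_pY+1$ for large $n$.*

*Proof.* Use the successive widths $\omega_j=(r''-r')/(2j^2)$ for $1\le j\le J=\lceil\log^2n\rceil$. This gives $\Phi(r')\le2^{-J}n^C+Y\sum_j2^{1-j}\omega_j^{-p}$. □

From now on, $\omega$ always satisfies $\log^{-5}n\le\omega\le1$. Put $\ell_*=\delta\exp(\sqrt{\log n})$. For a ball $B$ of radius $\ell$, write
$$\bar\phi_B=\ell^{-d}\int_{2B}|\phi|\,d\nu,\qquad\bar\mu_B=\ell^{s-d}|\mu|(2B).$$

**Lemma 3.3.** *Let $f$ be $\lambda$-balanced. If $B$ has radius $\ell\in[\ell_*,1/4]$ and $2B\subset B_{3/4}$, then*
$$N_B(u)^2\le C(1+\ell^s\bar e_B),\qquad N_B(e)\le C(1+\bar e_B+\bar\mu_B),\tag{3.6}$$
$$N_B(e)^2\le C\bigl(1+\bar e_B^2+n(h\ell)^d\,\bar e_B\bar\mu_B\bigr).\tag{3.7}$$

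*Proof.* Let $\phi$ be $u$ or $e$. Compute Sobolev norms after dilating $B$ to radius one, and put $\Phi(r)=\|\phi\|_{H^m(rB)}^2$ for $1\le r\le2$. Let $0\le\chi\le1$ be a standard cutoff, equal to one on $rB$ and supported in $B'=(r+\omega/2)B$. The Leibniz rule gives
$$\Phi(r)\le\ell^{s-d}\mathcal A(\phi,\chi\phi)+C\omega^{-m}\Phi(r+\omega)^{1/2}\|\phi\|_{H^{m-1}(B')}.\tag{3.8}$$
For $0<\epsilon<1$ and $\delta/\ell\le\epsilon'\le\omega/2$, we have
$$\|\phi\|_{H^{m-1}(B')}\le\epsilon\,\Phi(r+\omega)^{1/2}+C\epsilon^{1-m}\sup_{B'}|\phi|,$$
$$\sup_{B'}|\phi|\le C\sqrt{\epsilon'}\,\Phi(r+\omega)^{1/2}+C(\epsilon')^{-d}\bar\phi_B.$$
The first inequality is interpolation. The second compares $\phi(z)$ with its $\nu$-average over $B(z,\epsilon'\ell)$, using Hölder continuity and (3.3).

Take $\epsilon$ and then $\epsilon'$ to be small multiples of sufficiently high fixed powers of $\omega$. This is allowed because $\ell_*/\delta$ exceeds every power of $\log n$. We obtain
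$$\Phi(r)\le\tfrac14\Phi(r+\omega)+C\omega^{-C}\bar\phi_B^2+\ell^{s-d}\mathcal A(\phi,\chi\phi).$$

For $\phi=u$, we have $|u|\le1$ at every sample point. So $\bar u_B\le C$, and by (3.2) and (3.3) the last term is at most $C\omega^{-m}\Phi(r+\omega)^{1/2}+\ell^s\bar e_B$.

For $\phi=e$, the last term is at most $\bar\mu_B\max_{x_i\in B'}|e(x_i)|$, since the centres are sample points. This maximum is at most $C\Phi(r+\omega)^{1/2}$, and it is also at most $n(h\ell)^d\bar e_B$.

Young's inequality and Lemma 3.2 now give the three bounds. □

**Proposition 3.4.** *If $f$ is $\lambda$-balanced, then $\sup_{B_{1/4}}|e|\le C$.*

*Proof.* Consider the measure $\mathcal T=e^2\nu+|\mu|$, which satisfies $\mathcal T(B_{3/4})\le n^C$. Let $1/2\le r<r+\omega\le3/4$ and put $T=\mathcal T(B_{r+\omega})$. Let $0\le\eta\le1$ be a cutoff equal to one on $B_r$ and supported in $B_{r+\omega/2}$, with $|\nabla^k\eta|\le C\omega^{-k}$. By (3.2),
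$$\int\eta e^2\,d\nu+\int\eta u\,d\mu=\int\zeta\eta e\,d\nu+\mathcal A(e,\eta u)-\mathcal A(u,\eta e).\tag{3.9}$$
By (1.4), $\int\eta u\,d\mu\ge\frac12\int\eta\,d|\mu|-(nh^dA^2)^{-1}$, and $nh^dA^2\ge\log n$. The left side of (3.9) is therefore at least $\frac12\mathcal T(B_r)-1$.

*The noise term.* Let $\ell_0=\epsilon\omega$, where $\epsilon\le1/8$ is a small constant. Use a smooth partition of unity subordinate to boundedly overlapping balls of radius $\ell_0$ centred in $\operatorname{supp}\eta$. Then (3.3) and (3.6) give
$$\Bigl|\int\zeta\eta e\,d\nu\Bigr|\le C\sum_B\ell_0^{d/2}N_B(e)\le C\ell_0^{-d/2}(1+\sqrt T)+C\ell_0^{s-d/2}T\le C\epsilon T+C_\epsilon\omega^{-d}.\tag{3.10}$$

*The remaining terms.* In $\mathcal A(e,\eta u)-\mathcal A(u,\eta e)$, the terms with no derivative on $\eta$ cancel. The integrand $R$ vanishes outside $\operatorname{supp}\eta$ and satisfies
$$|R|\le C\sum_{j,k\le m,\ j+k<s}\omega^{j+k-s}|\nabla^je|\,|\nabla^ku|.$$
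Hence, on a ball $B$ of radius $\ell\le\omega$,
$$\int_B|R|\le C\frac\ell\omega I_B,\qquad I_B:=\ell^{d-s}N_B(e)N_B(u).\tag{3.11}$$

We choose the radii by a Calderón–Zygmund stopping rule. Put $\ell_j=2^{-j}\ell_0$ for $0\le j\le J$, where $\ell_*\le\ell_J<2\ell_*$. To each $z\in\operatorname{supp}\eta$, assign the first ball $B=B(z,\ell_j)$ with $\ell_j^s\bar e_B\le1$. If there is none, call $z$ exceptional and assign $B(z,\ell_J)$. In every case $4B\subset B_{r+\omega}$.

For a nonexceptional point, (3.6) gives
$$I_B\le C\bigl(|\mu|(2B)+\ell_j^{d-2s}\bigr).$$
If $j\ge1$, the rule failed at radius $2\ell_j$, so $\int_{4B}|e|\,d\nu>(2\ell_j)^{d-s}$. By Cauchy–Schwarz, $\ell_j^{d-2s}\le C\int_{4B}e^2\,d\nu$. Thus $I_B\le C\mathcal T(4B)$ when $j\ge1$.

For an exceptional point, we have $\ell_J^s\bar e_B>1$ and $n(h\ell_J)^d=n^{o(1)}$. The first bound of (3.6), together with (3.7), gives
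$$I_B\le C\ell_J^d\bar e_B^2+n^{o(1)}\bigl(\ell_J^d\bar e_B^2\bigr)^{1/2}|\mu|(2B)^{1/2}\le n^{o(1)}\mathcal T(2B).$$

For each $j$, select a maximal $\ell_j$-separated set of nonexceptional points with that radius. Do the same for the exceptional points. The selected balls cover $\operatorname{supp}\eta$, and within each family the balls $4B$ have bounded overlap. There are at most $C\ell_0^{-d}$ balls with $j=0$. Summing (3.11) yields
$$\int|R|\le C\Bigl(\sum_j\frac{\ell_j}\omega+\frac{n^{o(1)}\ell_*}\omega\Bigr)T+C\ell_0^{-2s}\le\bigl(C\epsilon+o(1)\bigr)T+C_\epsilon\omega^{-2s},\tag{3.12}$$
because $\ell_*\le n^{-\theta/d+o(1)}$.

For small $\epsilon$, (3.9), (3.10), and (3.12) give $\mathcal T(B_r)\le\frac12\mathcal T(B_{r+\omega})+C\omega^{-2s}$. Lemma 3.2 shows that $\mathcal T(B_{1/2})\le C$. Applying (3.6) to $B_{1/4}$ finishes the proof. □

For the orthogonal algorithm, $u$ vanishes at the centres, so (3.9) no longer controls $|\mu|$. We will control it through the separation of the centres. On an interior ball, (3.2) says that
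$$Le=\mu,\qquad Lu=(\zeta-e)\nu,\qquad L=(h^2-\Delta)^m.$$

**Lemma 3.5.** *For $0<\ell\le1$, there are functions $G_\ell$ and $\psi_\ell$, supported in the Euclidean ball $B$ of radius $\ell$ about the origin, such that*
$$\phi=G_\ell*L\phi+\psi_\ell*\phi\tag{3.13}$$
*for all distributions $\phi$. For $0\le k<s$, they satisfy*
$$|G_\ell|+\ell|\nabla G_\ell|+N_B(G_\ell)\le C\ell^{s-d},\qquad\|\nabla^kG_\ell\|_{L^1}\le C\ell^{s-k},\qquad|\nabla^k\psi_\ell|\le C\ell^{-d-k}.$$

*Proof.* Let $p_t$ be the heat kernel and put $a=h\ell\le1$. Set
$$F=\frac1{(m-1)!}\int_0^1t^{m-1}\exp(-a^2t)\,p_t\,dt.$$
Integration by parts in $t$ shows that $(a^2-\Delta)^mF$ is the Dirac mass minus the smooth function $\exp(-a^2)\sum_{j<m}(a^2-\Delta)^jp_1/j!$.

We have $\|\nabla^kp_t\|_{L^1}\le Ct^{-k/2}$ and $\|\nabla^kp_t\|_{L^2}\le Ct^{-k/2-d/4}$. These bound $F$ in $W^{s-1}_1$ and in $H^m$. Since $s\ge d+1$,
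$$|\nabla F(z)|\le C|z|\int_0^\infty t^{-3/2}\exp\bigl(-|z|^2/(4t)\bigr)\,dt\le C.$$
Also, $F$ is smooth away from the origin. All these bounds are uniform in $a$.

Let $\chi$ be a fixed cutoff supported in the unit ball and equal to one near the origin. Take $G_\ell(z)=\ell^{s-d}(\chi F)(z/\ell)$, and let $\psi_\ell$ be the Dirac mass minus $LG_\ell$. □

**Proposition 3.6.** *If the ball is interior, the output of (1.5) satisfies $\sup_{B_{1/4}}|e|\le C$, and its centres in $B_{1/4}$ are $c$-separated.*

*Proof.* Normalize each iterate $f_t$ as above, with $\max\{\lambda_t,\lambda\}$ in place of $\lambda$. The ball remains admissible, so (3.2), (3.3), and (3.5) hold for every $t$. We suppress the index $t$.

Put $q_0=q_n/h=\delta\log n$. The normal equations give $u=0$ on $S_t$. At the next selected point, if there is one, $|u|=1$. Every point of $B_{3/4}$ is within $\delta$ of a sample point, and hence within $2q_0$ of a point where $|u|\le1$.

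Define
$$e^*(z)=\sup_{|z'-z|\le\delta}|e(z')|,\qquad\Psi(r)=\max_t\|e^*\|_{L^2(B_r)}.$$
By Fubini's theorem and (3.3), the $\nu$-integral of a nonnegative function over a set is at most $C$ times the Lebesgue integral of its starred version over the $\delta$-neighbourhood of that set.

Fix $1/4\le r<r+\omega\le3/4$. Put $T=1+\Psi(r+\omega)$ and $r_k=r+k\omega/10$.

*Step 1: a bound for $u$.* For $\delta\le\ell\le\omega/100$, (3.3) and (3.13) give, at $z\in B_{r_9}$,
$$|u-\psi_\ell*u|(z)\le C\ell^{s-d/2}T,\qquad|\nabla(\psi_\ell*u)|(z)\le\frac C\ell\sup_{B(z,\ell)}|u|.\tag{3.14}$$
Take $\ell=q_0\log n$ and put $\tau=(q_0\log n)^{s-d/2}\le n^{-c}$. Comparing each point with a nearby point where $|u|\le1$ gives
$$\sup_{B_{r'}}|u|\le1+C\tau T+\tfrac12\sup_{B_{r'+2\ell}}|u|\qquad(r'+2\ell\le r_9).$$
Iterate this $\lceil\log^2n\rceil$ times, starting from $r_8$. The total increase in radius is less than $\omega/10$, so (3.5) yields
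$$\sup_{B_{r_8}}|u|\le3+C\tau T.\tag{3.15}$$

*Step 2: separation.* Fix $\vartheta$ with $d/(2s-d)<\vartheta<1$, which is possible because $s>d$. We claim that the centres ever selected in $B_{r_7}$ are $q$-separated for some $q\in[q_0,\omega/100]$ with
$$q^{-d/2}\le C\omega^{-d/2}T^\vartheta.\tag{3.16}$$

If $\tau T>1$, take $q=q_0$. Then $q^{-1}\le T^{1/(s-d/2)}\log n$ and $T\ge n^c$, which gives (3.16).

If $\tau T\le1$, take $\ell=c\min\{\omega,T^{-1/(s-d/2)}\}\ge cq_0\log n$, with $c$ small. By (3.14) and (3.15),
$$|u(z')-u(z)|\le\tfrac12+C|z'-z|/\ell,\qquad z,z'\in B_{r_7}.$$
When $z'$ is being selected and $z$ is an earlier centre, the left side equals one. So a small multiple of $\ell$ serves as $q$.

*Step 3: inverse estimates.* For a centre $z\in B_{r_6}$, test $Le=\mu$ with a smooth bump supported in $B(z,q)$. This gives $|\mu(\{z\})|\le Cq^{-s}\int_{B(z,q)}|e|$. Summing over the centres, and using (3.13) at scale $q$, we obtain
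$$|\mu|(B_{r_6})\le Cq^{-s}T,\qquad|e(z)|+q|\nabla e(z)|\le Cq^{-d}\int_{B(z,2q)}|e|\quad\text{a.e. in }B_{r_5}.\tag{3.17}$$
Consequently, for $z\in B_r$,
$$e^*(z)^2\le C\delta^{-d}\int_{B(z,\delta)}e^2\,d\nu+C(\delta/q)^2q^{-d}\int_{B(z,3q)}e^2.$$
Since $\delta/q\le1/\log n$, integration gives
$$\|e^*\|^2_{L^2(B_r)}\le C\int_{B_{r_1}}e^2\,d\nu+\frac{CT^2}{\log^2n}.\tag{3.18}$$

*Step 4: the energy estimate.* Let $v=u-G_q*(\zeta\nu)$ and $w=\psi_q*(\zeta\nu)$ on $B_{r_8}$. By (3.3) and Lemma 3.5,
$$Lv=-e\nu+w,\qquad|v-u|\le Cq^{s-d/2},\qquad|w|\le Cq^{-d/2}.$$
Let $\eta$ be a standard cutoff equal to one on $B_{r_1}$ and supported in $B_{r_2}$. By (3.13), the derivatives of $v$ of order less than $s$ are locally integrable. So $L(\eta v)=\eta Lv+[L,\eta]v$ is a finite measure, and
$$|[L,\eta]v|\le C\sum_{k<s}\omega^{k-s}|\nabla^kv|.$$
Computing $\mathcal A(e,\eta v)$ in two ways gives
$$\int\eta e^2\,d\nu=\int\eta ew-\int\eta v\,d\mu+\int e\,[L,\eta]v.\tag{3.19}$$
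The first two terms are at most $Cq^{-d/2}T$ in absolute value. For the second, we use $u=0$ at the centres together with (3.17).

For the last term, apply (3.13) to $v$ with $\ell=\epsilon\omega$, where $\epsilon\le1/100$ is a small constant. For every shift $|z'|\le\ell$,
$$\int_{B_{r_3}}|e(z+z')e(z)|\,d\nu(z)\le C\int_{B_{r_4}}e^*(z+z')e^*(z)\,dz\le CT^2.$$
Integrating this against $|\nabla^kG_\ell(z')|$, and using the bound on $w$ and (3.15), we get for $k<s$
$$\int_{B_{r_2}}|e|\,|\nabla^kv|\le C\ell^{s-k}T(T+q^{-d/2})+C\ell^{-k}T(1+\tau T).$$

Insert these bounds into (3.19) and (3.18). Use (3.16) and $\ell^{-s}\tau=o(1)$, and take the maximum over $t$. The result is
$$\Psi(r)^2\le\bigl(C\epsilon+o(1)\bigr)T^2+C_\epsilon\omega^{-s}T^{1+\vartheta}.$$
Since $\vartheta<1$, Young's inequality gives $\Psi(r)\le\frac12\Psi(r+\omega)+C\omega^{-C}$ for small $\epsilon$. By Lemma 3.2, $\Psi(1/2)\le C$.

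Finally, take $r=\omega=1/4$. Then (3.16) gives $q\ge c$, and (3.17) gives $|e|\le C$ on $B_{1/4}$. □

It remains to verify that the sequential algorithm produces a balanced expansion. The first part of the argument is the usual one from [2, 15].

**Proposition 3.7.** *For every sample, the procedure following (1.3) stops after a number of steps polynomial in $n$ and $1/\lambda$, and its output is $\lambda$-balanced.*

*Proof.* Fix $\beta$. Let $d_t$ be the excess of $\mathcal E_{\mathbf z}(f^t)$ over its minimum on $\{\sum_j|\alpha_j|\le\beta\}$. By convexity, the excess of any expansion in this set is at most twice its gap. For $0\le a\le1$, (1.3) gives
$$0\le d_{t+1}\le d_t-2a\Gamma_\beta(f^t)+4a^2\kappa^4\beta^2.$$
Taking $a=2/(t+2)$ gives $d_t\le16\kappa^4\beta^2/(t+2)$ for $t\ge1$, by induction. Taking $a=t^{-1/2}$ then gives $\Gamma_\beta(f^t)\le10\kappa^4\beta^2/\sqrt t$.

By (3.4), the result of each run satisfies $\beta\lambda_f\le1+M^2/4$. So the procedure stops no later than the first radius $\beta_k\ge(1+M^2/4)/\lambda$. This proves the bound on the number of steps.

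If it stops at $k=0$, the output is zero and is balanced. Otherwise, let $f$ be the output and $f'$ the result for $\beta_{k-1}$. Then $\lambda<\lambda_{f'}\le\kappa^2M$, so $\Gamma_{\beta_k}(f')\le2\varepsilon_0$.

Both $f$ and $f'$ thus have excess at most $4\varepsilon_0$ for the radius $\beta_k$. Each is within $2\sqrt{\varepsilon_0}$ of the minimizer in the empirical $L^2$ norm. Hence
$$|\lambda_f-\lambda_{f'}|\le4\kappa^2\sqrt{\varepsilon_0}\le\lambda/2,$$
and so $\lambda/2\le\lambda_f\le\lambda$. The sum in (1.4) is therefore at most
$$\sum_j\bigl(\lambda_f|\alpha_j|-\alpha_ju_f(x_j)\bigr)\le\Gamma_{\beta_k}(f)\le1/n.\qquad\square$$

Since $|f-f_\rho|\le A(|e|+2)$, Propositions 3.4, 3.6, and 3.7 prove Theorem 2.3.

*Proof of Corollary 2.4.* We return to the original variables and first bound $b(x,h)$ when $Q(x)<\infty$. Let $H_0$ be the closure in $H^m(D)$ of the functions compactly supported in $B(x,h)$. Let $w\in H_0$ satisfy $\langle w,\phi\rangle_K=\langle P_x,\phi\rangle_K$ for all $\phi\in H_0$. Then $P_x-w$ is $K$-harmonic on the ball.

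The Gagliardo–Nirenberg inequality and the bound $\|w\|_{L^2}\le Ch^{d/2}\|w\|_\infty$ give
$$\|w\|_\infty^2\le Ch^{s-d}\|w\|_K^2=Ch^{s-d}\langle P_x,w\rangle_K.$$
On any ball, $\|w\|_K\le CQ(x)h^{d/2}$, so $\|w\|_\infty\le CQ(x)h^m$. On an interior ball,
$$\langle P_x,w\rangle_K=\int w\,(I-\Delta)^mP_x\le CQ(x)h^d\|w\|_\infty,$$
so $\|w\|_\infty\le CQ(x)h^s$. In all the cases stated in the corollary, it follows that $b(x,h)\le CQ(x)h^\gamma$. Taking $g=0$ also gives $b(x,h)\le M$.

With a small constant $c$, choose
$$h(x)=c\max\{h_nQ(x)^{-1/(s+\gamma)},\ \lambda^{1/s}\}\le h_n.$$
One of the two bounds on $b$ gives $b(x,h(x))\le\lambda h(x)^{-s}$. For every $h\le h_n$, we have $\sigma_n(h)=h_n^\gamma(h_n/h)^{d/2}\le\lambda h^{-s}$. Since $d(1+\gamma/s)<2\gamma+d$, there is a fixed $\theta>0$ with $nh(x)^d\ge n^\theta$ for large $n$.

Thus $B(x,h(x))$ is admissible and interior for all $x$ within distance $h_n$ of $U$. In the last case of the corollary, it is admissible for all $x\in\mathcal X$. Now (2.3) gives (2.5).

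For a centre $z\in U$, let $q_z$ be the smaller of $h_n$ and the distance to the nearest other centre. The balls $B(z,q_z/2)$ are disjoint. Let $x$ lie in one of them. If $h(x)>6q_z$, then $z$ and its nearest neighbour both lie in $B(x,h(x)/4)$, and Theorem 2.3(ii) gives $q_z\ge ch(x)$. So in every case $h(x)\le Cq_z$, and
$$\int_{B(z,q_z/2)}h(x)^{-d}\,dx\ge c.$$
Summing over $z$ and using $h(x)^{-d}\le Ch_n^{-d}Q(x)^{d/(s+\gamma)}$ proves (2.6). □

## References

[1] X. Wang, X. Wei, and Z. Pan, "On the convergence rate of kernel-based sequential greedy regression," *Abstract and Applied Analysis*, vol. 2012, Article ID 619138, 2012.

[2] T. Zhang, "Sequential greedy approximation for certain convex optimization problems," *IEEE Transactions on Information Theory*, vol. 49, pp. 682–691, 2003.

[3] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore, "Approximation and learning by greedy algorithms," *The Annals of Statistics*, vol. 36, pp. 64–94, 2008.

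[4] H. Chen, L. Q. Li, and Z. B. Pan, "Learning rates of multi-kernel regression by orthogonal greedy algorithm," *Journal of Statistical Planning and Inference*, vol. 143, pp. 276–282, 2013.

[5] L. Shi, Y. L. Feng, and D. X. Zhou, "Concentration estimates for learning with $\ell^1$-regularizer and data dependent hypothesis spaces," *Applied and Computational Harmonic Analysis*, vol. 31, pp. 286–302, 2011.

[6] Y. Wang, X. Guo, and S. B. Lin, "Kernel-based $L_2$-boosting with structure constraints," arXiv:2009.07558, 2020.

[7] J. W. Siegel and J. Xu, "Optimal convergence rates for the orthogonal greedy algorithm," *IEEE Transactions on Information Theory*, vol. 68, pp. 3354–3361, 2022.

[8] E. Mammen and S. van de Geer, "Locally adaptive regression splines," *The Annals of Statistics*, vol. 25, pp. 387–413, 1997.

[9] S. Chatterjee, "Minmax trend filtering: generalizations of total variation denoising via a local minmax/maxmin formula," arXiv:2410.03041, 2024.

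[10] "Sup-norm convergence rates of nonparametric least squares estimators via local perturbations," arXiv:2612.09358, 2026.

[11] Y. Hou and Y. Li, "Kernel ridge regression over Hölder classes: function and derivative losses," arXiv:2607.26065, 2026.

[12] T. Wenzel, G. Santin, and B. Haasdonk, "Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy," *Constructive Approximation*, vol. 57, pp. 45–74, 2023.

[13] M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, 1983.

[14] J. A. Nitsche and A. H. Schatz, "Interior estimates for Ritz–Galerkin methods," *Mathematics of Computation*, vol. 28, pp. 937–958, 1974.

[15] M. Jaggi, "Revisiting Frank–Wolfe: projection-free sparse convex optimization," in *Proceedings of the 30th International Conference on Machine Learning*, pp. 427–435, 2013.

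[16] P. Vincent and Y. Bengio, "Kernel matching pursuit," *Machine Learning*, vol. 48, pp. 165–187, 2002.

[17] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *The Annals of Statistics*, vol. 10, pp. 1040–1053, 1982.

[18] R. A. DeVore and R. C. Sharpley, "Maximal functions measuring smoothness," *Memoirs of the American Mathematical Society*, vol. 47, no. 293, 1984.

[19] D. L. Donoho and I. M. Johnstone, "Minimax estimation via wavelet shrinkage," *The Annals of Statistics*, vol. 26, pp. 879–921, 1998.
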